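**Statistics**

Claude

*Autonomous unpublished manuscript*

# The screening effect and the minimax rate of spatial prediction for randomly sampled fields under an area law

*Effet d'écran et vitesse minimax de prédiction spatiale pour des champs échantillonnés au hasard sous une loi d'aire*

**Abstract**

A stationary field on $\mathbb Z^N$ is to be predicted at one site, each other site being observed independently with probability $p\in(0,1)$. Mixing is replaced by an area law: the mutual information between a finite set and its complement is at most $\kappa$ times the size of the boundary. Finite-state Markov and hidden Markov fields satisfy this condition. For $N=2$, we prove that the observations within distance $k$ screen off the field beyond that distance, up to a conditional information $O((\log k)^{-3/4})$. If the field takes finitely many values, a two-kernel predictor on a window of radius $n$ then has excess quadratic risk $O((\log\log n)^{-3/4})$ over the best predictor that knows the law. Both rates are optimal over the area-law class with $\kappa\ge1$. For $N\ge3$, screening is not uniform over this class, and no predictor is uniformly consistent.

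**Résumé**

Nous étudions la prédiction d'un champ stationnaire sur $\mathbb Z^N$ dont chaque site est observé indépendamment avec probabilité $p\in(0,1)$, sous une loi d'aire de constante $\kappa$ et sans hypothèse de mélange. Pour $N=2$, l'erreur d'écran à distance $k$ est $O((\log k)^{-3/4})$. Si l'espace d'états est fini, un prédicteur à deux noyaux a un excès de risque $O((\log\log n)^{-3/4})$. Ces vitesses sont optimales sur cette classe lorsque $\kappa\ge1$. Pour $N\ge3$, aucun prédicteur n'y converge uniformément.

## 1. Introduction

Since the early days of geostatistics, predictions have been computed from the stations nearest to the target. This practice rests on the *screening effect*: once nearby values are known, distant ones should add little. Stein [14,15] studied it for linear kriging under conditions on the spectral density. This note asks whether it holds for nonlinear prediction, uniformly over a nonparametric class of fields, and whether the best predictor can then be learned from one realization.

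Biau and Cadre [2] studied kernel prediction from a fixed set of neighbors. Later, Dabo-Niang, Ternynck and Yao [3] combined a kernel on the values with a kernel on the sites, in order to predict an incompletely observed field. Both works assume mixing and estimate a regression on finitely many variables. When sites are missing, however, the best predictor may depend on arbitrarily distant observations, even for a Markov field. Moreover, Rebeschini and van Handel [13] showed that conditioning on partial observations can destroy the mixing of a field.

Without mixing, Ornstein [12] and Morvai, Yakowitz and Györfi [11] obtained consistent predictors of stationary time series, with no uniform rate. More recently, Han, Jana and Wu [7] found minimax prediction rates for finite Markov chains. On amenable graphs, El Alaoui and Montanari [5] used randomly revealed labels to show that local estimators are asymptotically optimal. The natural entropy argument in that setting averages over the sampling probability (see Remark 2), and gives no bound at a prescribed value of it.

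Here the sampling probability is fixed, and the field is only assumed to be stationary and to satisfy an area law [16]. In the plane, we determine the worst-case order of the screening error and, for finitely many states, the minimax prediction rate. In higher dimensions, both quantities stay bounded away from zero. The lower bounds concern the area-law class. The optimal rates for its Markov subclass are not determined here.

The planar proof treats the set of observed sites as a random disorder, following Imry and Ma [8] and Aizenman and Wehr [1]. The multiscale contours and the exponent $3/4$ come from Leighton and Shor [10], and from the work of Ding and Wirth [4] on the random field Ising model. In our setting, the chain rule for information takes the place of ferromagnetic monotonicity. The lower bounds use random linear codes related to spatial coupling [9]. The role of the Imry–Ma argument for local codes under erasures was pointed out by Gullans et al. [6].

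Section 2 defines the predictor. Section 3 contains the assumptions, the results and their proofs.

## 2. Kernel spatial predictor under random sampling

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times[0,1]$, $i\in\mathbb Z^N$, $N\ge2$, and write $Z_A=(Z_i)_{i\in A}$. The sampled sites form the set $\mathcal O=\{i:\eta_i=1\}$, where $\eta_i\in\{0,1\}$. Put
$$\Lambda_n=\{-n,\dots,n\}^N,\qquad \mathcal O_n=(\mathcal O\cap\Lambda_n)\setminus\{0\}.$$
To predict $Y_0$, we observe $\mathcal O_n$, $Z_{\mathcal O_n}$ and $X_0$. Let $\mathcal G_n$ be the $\sigma$-field they generate. If the law is known, the best predictor is
$$Y_n^*=\mathbb E(Y_0\mid\mathcal G_n),\qquad 1\le n\le\infty .$$

We write $I$ for mutual information, in natural logarithms. It is always computed with $\mathcal O$ held fixed. The *screening error* at distance $k$ is
$$\delta_k=\mathbb E\, I(Z_0;Z_{\Lambda_k^c}\mid Z_{\mathcal O_k}).$$
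It measures what would be gained by revealing every site outside $\Lambda_k$, sampled or not. When $\mathcal O$ is independent of $Z$, Pinsker's inequality and the chain rule give
$$\mathbb E(Y_k^*-Y_\infty^*)^2\le\delta_k/2. \tag{1}$$

Take $k=k_n=\lfloor(\log n)^{1/(N+1)}\rfloor$. The pattern seen from site $i$ is
$$C_i=\big(X_i,\ (\eta_{i+u},\eta_{i+u}Z_{i+u})_{u\in\Lambda_k\setminus\{0\}}\big).$$
Let $\mathcal W=(k+1)\{0,\dots,\nu-1\}^N$, with $\nu=\lfloor n/(k+1)\rfloor$. We use the kernel $K_1(c,c')=\mathbf 1_{\{c=c'\}}$ on patterns and the kernel $K_2=\mathbf 1_{\mathcal W}$ on sites. With $0/0=0$, define
$$\hat Y_n=\frac1{|\mathcal W|}\sum_{a\in\mathcal W}\frac{\sum_{i\in\mathcal O_n}Y_i\,K_1(C_i,C_0)K_2(i+a)}{\sum_{i\in\mathcal O_n}K_1(C_i,C_0)K_2(i+a)}. \tag{2}$$

**Remark 1.** The patterns used in (2) lie in $\Lambda_n$ and involve neither $Y_0$ nor $\eta_0$, so $\hat Y_n$ is $\mathcal G_n$-measurable. Each ratio has the two-kernel form of [3]. Averaging over the position of the site kernel allows us to bound the risk without mixing.

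## 3. Assumptions and results

For a finite set $A$, let $\partial A$ be the set of nearest-neighbor edges joining $A$ to $A^c$. We use the following assumptions.

**A1:** the field $(Z_i)$ is strictly stationary;

**A2:** the $\eta_i$ are independent Bernoulli variables with parameter $p\in(0,1)$, independent of $(Z_i)$;

**A3:** *Area law.* For every finite set $A$, $\ I(Z_A;Z_{A^c})\le\kappa|\partial A|$;

**A4:** $Z_0$ takes at most $q$ values.

**Remarks.**

- A nearest-neighbor Markov field with $q_0$ states satisfies A3 with $\kappa=\log q_0$, because the information passes through the sites adjacent to $A$. So does any field obtained from it by independent noise at each site. Thus A3 allows phase transitions, and implies neither mixing nor ergodicity.
- A Gibbs field with nearest-neighbor interaction bounded by $\beta$ satisfies A3 with $\kappa=2\beta$, whatever its state space. Indeed, its conditional law in $A$ has density at most $e^{2\beta|\partial A|}$ with respect to the free-boundary law.
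- In the model $Y_i=r(X_i)+e_i$ of [3], with $X$ and $e$ independent, A3 holds as soon as it holds for $X$ and for $e$. The two constants add.

The first theorem establishes screening in the plane. Its proof is valid for any standard Borel state space.

**Theorem 3.1.** *Let $N=2$. There is an absolute constant $C$ such that, under A1–A3,*
$$\delta_k\le\frac{C\kappa}{\sqrt{p(1-p)}\,(\log k)^{3/4}},\qquad k\ge2 .$$

**Proof.** *Step 1: monotonicity.* For finite $A$ and $i\in A$, consider the following functions of $\eta$:
$$G(A)=I(Z_{\mathcal O\cap A};Z_{A^c}),\qquad D_i(A)=I(Z_i;Z_{A^c}\mid Z_{(\mathcal O\cap A)\setminus\{i\}}).$$
By A3, $0\le G(A)\le\kappa|\partial A|$ and $0\le D_i(A)\le I(Z_i;Z_{\{i\}^c})\le4\kappa$.

Let $\nabla_iF$ denote the value of $F$ at $\eta_i=1$ minus its value at $\eta_i=0$. The chain rule gives
$$\nabla_iG(A)=D_i(A)\quad(i\in A),\qquad \nabla_iG(A)=0\quad(i\notin A). \tag{3}$$
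If $i\in A\subset A'$, then $A^c$ contains both $\mathcal O\cap(A'\setminus A)$ and $A'^c$. A second use of the chain rule gives
$$D_i(A)\ge D_i(A'). \tag{4}$$
Write $D_i=D_i(i+\Lambda_k)$. By A1, $D_i$ is $D_0$ evaluated at the translate of $\eta$ by $i$. Hence $\mathbb ED_i=\delta_k$.

Put $v=p(1-p)$ and $J=\lfloor\log_{256}(k/2)\rfloor$. Since $\delta_k\le4\kappa$, the theorem is immediate unless
$$J\ge1,\qquad vJ^{3/2}\ge1,\qquad J\delta_k\ge16\kappa . \tag{5}$$
We assume (5) from now on.

*Step 2: a family of sets.* Let $L=256^J$ and $\tau=J^{-1/2}$. For $0\le s<J$, divide $[0,L)$ into $16^s$ intervals of length $\ell_s=16^{-s}L$, said to be of level $s$. Give a sign $\sigma_\Delta=\pm1$ to every interval $\Delta$ of every level, and set
$$f_\sigma(x)=\tau\sum_\Delta\sigma_\Delta\operatorname{dist}(x,\mathbb R\setminus\Delta),$$
$$A_\sigma=\{(x,y)\in\mathbb Z^2:0\le x<L,\ -L\le y\le f_\sigma(x)\}.$$
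Since $|f_\sigma|\le L$ and $2L\le k$, we have $A_\sigma\subset i+\Lambda_k$ for every $i\in A_\sigma$.

Write $\operatorname{av}$ for the uniform average over signs. For integer $x\in[0,L)$, the increment $f_\sigma(x+1)-f_\sigma(x)$ is $\tau$ times a sum of $J$ independent signs. Its average modulus is therefore at most $1$. Counting the edges on the four sides of $A_\sigma$ gives $\operatorname{av}|\partial A_\sigma|\le8L$.

For $\Delta$ of level $s$, let $f^{<s}$ be the part of $f_\sigma$ coming from the levels below $s$. Define
$$T=\{(x,y)\in\mathbb Z^2:\ x\text{ in the middle half of }\Delta,\ \ 0<y-f^{<s}(x)\le\lfloor\tau\ell_s/8\rfloor\},$$
the middle half being half-open. On it, the term of $\Delta$ has modulus at least $\tau\ell_s/4$, while all finer levels together contribute at most $\tau\ell_s/30$. Hence, whatever the other signs of level at least $s$,
$$T\subset A_\sigma\ \text{ if }\sigma_\Delta=1,\qquad T\cap A_\sigma=\emptyset\ \text{ if }\sigma_\Delta=-1. \tag{6}$$
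The size $t_s=|T|=\frac12\ell_s\lfloor\tau\ell_s/8\rfloor$ satisfies
$$t_s\ge\tau\ell_s^2/32\ge J^{3/2}\ge1/v,\qquad t_{s+1}\le t_s/16 .$$

*Step 3: choosing the signs one at a time.* Order the intervals by increasing level. For an initial sequence of signs $\pi$, put
$$V_\pi=\max_{\sigma\text{ extending }\pi}\{G(A_\sigma)-\kappa|\partial A_\sigma|\},\qquad F_\pi=V_{\pi+}-V_{\pi-}.$$
Then $V_\pi=\frac12(V_{\pi+}+V_{\pi-})+\frac12|F_\pi|$. Iterate this identity from the empty sequence. Since $V_\emptyset\le0$ and $G\ge0$, we obtain
$$\sum_\Delta\operatorname{av}\mathbb E|F_\pi|\le2\kappa\operatorname{av}|\partial A_\sigma|\le16\kappa L. \tag{7}$$
In the term of $\Delta$, the average is over the signs $\pi$ preceding $\Delta$.

*Step 4: a lower bound for each term.* Fix $\Delta$ of level $s$ and the preceding signs $\pi$. The set $T$ is then deterministic. Let $i\in T$. By (3), (4) and (6), switching $\eta_i$ from $0$ to $1$ increases every term of the maximum $V_{\pi+}$ by at least $D_i$, and leaves $V_{\pi-}$ unchanged. Thus $\nabla_iF_\pi\ge D_i$.

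Order $T$ lexicographically, and put
$$S=(vt_s)^{-1/2}\sum_{i\in T}(\eta_i-p),\qquad b=\max(-5,\min(S,5)).$$
Let $S_i$ and $S_i'$ be the parts of $S$ coming from the sites before and after $i$. The martingale decomposition of $b$ is
$$b-\mathbb Eb=\sum_{i\in T}(\eta_i-p)\beta_i,\qquad \beta_i=\mathbb E(\nabla_ib\mid\eta_u,\ u\in T,\ u<i)\ge0 .$$
If $|S_i|\le2$ and $|S_i'|\le2$, then $\nabla_ib=(vt_s)^{-1/2}$. By Chebyshev's inequality, $\mathbb P(|S_i'|\le2)\ge3/4$. Therefore $\beta_i\ge\frac34(vt_s)^{-1/2}(1-S_i^2/4)$.

Let $w_s$ be the minimum of $\mathbb E[D_i(1-S_i^2/4)]$ over all $\Delta$ of level $s$, all $\pi$ and all $i\in T$. Then
$$10\,\mathbb E|F_\pi|\ge\mathbb E[F_\pi(b-\mathbb Eb)]=v\sum_{i\in T}\mathbb E[\beta_i\nabla_iF_\pi]\ge\tfrac34\sqrt{vt_s}\,\max(w_s,0).$$
There are $16^s$ intervals of level $s$, and $16^s\sqrt{t_s}\ge L\sqrt{\tau/32}$. So (7) gives
$$\sqrt{v\tau}\,\sum_{s<J}w_s\le C\kappa. \tag{8}$$

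*Step 5: summing over the levels.* For each $s$, take a minimizer in the definition of $w_s$ and translate its site $i$ to the origin. This gives $w_s=\mathbb E[D_0(1-U_s^2/4)]$, where
$$U_s=(vt_s)^{-1/2}\sum_{u\in T_s'}(\eta_u-p),\qquad |T_s'|\le t_s .$$
In particular $\mathbb EU_s^2\le1$. For $s\le s'$, let $h=|T_s'\cap T_{s'}'|\le t_{s'}$. Since $\mu_4=\mathbb E(\eta_0-p)^4/v^2\le1/v\le t_{s'}$,
$$\operatorname{Cov}(U_s^2,U_{s'}^2)=\frac{2h^2+(\mu_4-3)h}{t_st_{s'}}\le\frac{3t_{s'}}{t_s}\le3\cdot16^{s-s'}.$$
Thus $\operatorname{Var}(\sum_sU_s^2)\le4J$. Also $\mathbb ED_0^2\le4\kappa\delta_k$. By the Cauchy–Schwarz inequality and (5),
$$\mathbb E\Big[D_0\sum_sU_s^2\Big]\le J\delta_k+4\sqrt{\kappa J\delta_k}\le2J\delta_k .$$
Hence $\sum_sw_s\ge J\delta_k/2$, and (8) yields $\sqrt v\,J^{3/4}\delta_k\le 2C\kappa$. ∎

**Remark 2.**

- Averaging over $p$ is much easier. For a cube $A$ of side $k+1$, (3) and (4) give $\frac{d}{dp}\mathbb EG(A)\ge|A|\delta_k$. So $\int_0^1\delta_k\,dp\le2N\kappa/(k+1)$ in every dimension. The unfavorable fields constructed below must therefore depend on $p$.
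- No uniform bound holds for $p=1$. Take independent $X_i\sim\mathrm{Bernoulli}(\varepsilon)$ and independent fair bits $\xi_i$. Let $Y_i=(1-X_i)\xi_i+(1-X_{i'})\xi_{i'}\pmod 2$, where $i'$ is the right neighbor of $i$. Then A3 holds with $\kappa=\log3$. The responses between two successive sites of a row with $X=1$ sum to zero, so $Y_\infty^*=Y_0$. Yet $Y_k^*=1/2$ with probability tending to one as $\varepsilon\to0$.

The second theorem turns screening into a risk bound when the law is unknown.

**Theorem 3.2.** *Under A1, A2 and A4, for $n\ge n_0(p,q,N)$,*
$$\mathbb E(\hat Y_n-Y_\infty^*)^2\le\mathbb E(Y_{k_n}^*-Y_\infty^*)^2+\frac1n .$$
*If moreover $N=2$ and A3 holds, then*
$$\mathbb E(\hat Y_n-Y_n^*)^2\le\mathbb E(\hat Y_n-Y_\infty^*)^2\le\frac{C\kappa}{\sqrt{p(1-p)}\,(\log\log n)^{3/4}}+\frac1n .$$

**Proof.** We use a standard leave-one-out computation. For $a\in\mathcal W$, let $\tilde Y_a$ be the mean of the $Y_i$ with $i\in(\mathcal W\cap\mathcal O)\setminus\{a\}$ and $C_i=C_a$, or $0$ if there is none. The triple $(\tilde Y_a,Y_a,C_a)$ is independent of $\eta_a$. By convexity and stationarity,
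$$\mathbb E(\hat Y_n-Y_0)^2\le\frac1{p|\mathcal W|}\,\mathbb E\sum_{a\in\mathcal W\cap\mathcal O}(\tilde Y_a-Y_a)^2 .$$

Group these sites by pattern. Consider a group of size $t\ge2$, and let $\Sigma\le t/4$ be its sum of squared deviations from its mean. It contributes $(t/(t-1))^2\Sigma\le\Sigma+2$. A group of size one contributes at most $1$.

Write $Y_k^*=g(C_0)$. In each group, $\Sigma\le\sum_a(g(C_a)-Y_a)^2$. There are at most $(q+1)^{(2k+1)^N}=n^{o(1)}$ patterns, while $|\mathcal W|=n^{N-o(1)}$. Consequently, for large $n$,
$$\mathbb E(\hat Y_n-Y_0)^2\le\mathbb E(Y_k^*-Y_0)^2+1/n .$$
Subtracting $\mathbb E(Y_\infty^*-Y_0)^2$ proves the first claim. The second follows from $Y_n^*=\mathbb E(Y_\infty^*\mid\mathcal G_n)$, (1) and Theorem 3.1. ∎

We now turn to lower bounds. Let $\mathcal P_\kappa$ be the class of laws that satisfy A1 and A3 and have $Z_i\in\{0,1\}^2$. Define
$$\mathcal R_n=\inf_{\tilde Y}\ \sup_{\mathcal P_\kappa}\ \mathbb E(\tilde Y-Y_n^*)^2,$$
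the infimum being over all $\mathcal G_n$-measurable predictors.

**Theorem 3.3.** *Assume A2 and let $\kappa\ge1$. There is $c=c(p,N)>0$ such that, for $n\ge n_0(p,N)$,*
$$\mathcal R_n\ge c\min\{1,\kappa(\log\log n)^{-3/4}\}\quad\text{if }N=2,\qquad \mathcal R_n\ge c\quad\text{if }N\ge3 .$$

The proof uses linear algebra over $\mathbb F_2$. A *code* on $Q=\{0,\dots,L-1\}^N$ is a pair of binary matrices $(M,M')$ with rows indexed by $Q$. A subscript $S\subset Q$ denotes restriction to the rows in $S$. Put
$$m(S)=\operatorname{rank}(M,M')_S-\operatorname{rank}M_S .$$
Let $\xi$ be a uniform binary vector, and let $\zeta$ be independent of $\xi$, with law $\mu$. The *tiled field* is built as follows. Draw $\theta$ uniformly in $Q$. On the tiles $\theta+Lz+Q$, $z\in\mathbb Z^N$, the responses are independent copies of $M\xi+M'\zeta$. Set $X_i=1$ if $i\in\theta+L\mathbb Z^N$, and $X_i=0$ otherwise. This field is stationary.

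**Lemma 3.4.** *There is $C=C(p,N)$ such that, for every large integer $l$, some code of side $L\in[l,l^2]$ has the following properties.*

*(a) If $j$ is uniform in $Q$ and $S=(\mathcal O\cap Q)\setminus\{j\}$, then with probability at least $0.99$,*
$$m(S)\ge L\qquad\text{and}\qquad m(S\cup\{j\})=m(S)+1 .$$

*(b) For every $\mu$, the tiled field satisfies A3 with the constant $\kappa_0=C(\log l)^{3/4}$ if $N=2$, and $\kappa_0=C$ if $N\ge3$.*

**Proof of Theorem 3.3.** Take $l=\lceil(\log n)^2\rceil$. On the event in (a), row $j$ increases the rank of $(M,M')_S$ but not that of $M_S$. So $Y_j$ is a function of $(Y_S,\zeta)$. If $\zeta$ is uniform, however, $Y_j$ is a fair bit independent of $Y_S$.

Fix a list of $2^{L-7}$ vectors, and let each tile draw its $\zeta$ by choosing a uniform index in this list. Use the resulting tiled field with probability $w=\min\{1,\kappa/(2\kappa_0)\}$, and the zero field otherwise. For nonempty $A$, this mixture satisfies
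$$I(Z_A;Z_{A^c})\le\log2+w\kappa_0|\partial A|\le\kappa|\partial A| .$$
It therefore belongs to $\mathcal P_\kappa$. We average the risks over lists with independent uniform entries.

Suppose that the tiled field is used. Except with probability $(2n+1)^N2^{7-L}=o(1)$, no other tile meeting $\Lambda_n$ shares the index of the tile of the origin. In that case, after averaging over the list, its vector $\zeta$ is uniform and independent of those other tiles. On the event in (a), $Y_0$ is then a fair bit independent of the data. Hence every predictor $\tilde Y$ has average risk $\mathbb E(\tilde Y-Y_0)^2\ge0.98\,w/4$.

A predictor that knows the list can proceed as follows. It returns $0$ if it sees no site with $X_i=1$, which has probability $o(1)$ under the tiled field. Otherwise it knows $\theta$. It finds an entry of the list compatible with the responses observed in the tile of the origin, and computes $Y_0$ from it.

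An entry $\zeta'$ with a wrong index is compatible exactly when $M'_S(\zeta'-\zeta)$ lies in the column space of $M_S$. This has probability $2^{-m(S)}$. So the average risk of this rule is at most $w(0.01+2^{-7}+o(1))$, and $Y_n^*$ does at least as well. Since
$$\mathbb E(\tilde Y-Y_n^*)^2=\mathbb E(\tilde Y-Y_0)^2-\mathbb E(Y_n^*-Y_0)^2,$$
we get $\mathcal R_n\ge w/5$ for large $n$. ∎

**Proof of Lemma 3.4.** Let $B$ be a box with sides at most $\ell$, and let $e_B(A)$ be the number of edges of $\partial A$ inside $B$. Then
$$\min(|B\cap A|,|B\setminus A|)\le2\ell\,e_B(A). \tag{9}$$
Indeed, join each point of $B\cap A$ to each point of $B\setminus A$ by changing the coordinates in order. Every such path uses an edge of $\partial A$, and each edge is used at most $\ell|B|$ times.

We also use
$$I(Z_A;Z_{A^c})\le I(Z_A;\theta)+I(Y_A;Y_{A^c}\mid\theta). \tag{10}$$
The tiles are independent given $\theta$. So a bound $I(Y_A;Y_{Q\setminus A})\le\kappa_1e_Q(A)$, valid for all $A\subset Q$ in one tile, makes the last term of (10) at most $\kappa_1|\partial A|$.

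*The case $N=2$: construction.* We use the following greedy lattice animal bound of Ding and Wirth [4], which goes back to [10]. For independent standard Gaussian variables $g_i$ on a square $\Lambda$ of side $\ell\ge2$,
$$\mathbb E\max_{\emptyset\ne W\subset\Lambda}\frac{|\sum_{i\in W}g_i|}{|\partial W|}\le C(\log\ell)^{3/4}.$$
Restricting to connected $W$ does not change the maximum. The maximum is a norm of $(g_i)$, so symmetrization and contraction give the same bound for centered Bernoulli variables. Hence, for $\Gamma=C_0(\log l)^{3/4}$ with $C_0$ large, with probability at least $0.999$,
$$\big||\mathcal O\cap W|-p|W|\big|\le\Gamma|\partial W| \tag{11}$$
for all $W$ in a given square of side at most $l^2$.

Let $R=\lceil16\Gamma/p\rceil$ and $L=lR$. Divide the plane into blocks of side $R$, so that $Q$ consists of $l\times l$ blocks. For a union of blocks $W$, let $W^+$ be $W$ together with all blocks touching it by a side or a corner. Let $Q^-$ be $Q$ without its outer layer of blocks.

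Choose a Bernoulli($p$) subset $U$ of $Q^+$. Form a matrix with rows indexed by $Q$ and columns indexed by $U$. If $i$ lies in the block $B$, its entry $(i,u)$ is an independent fair bit for $u\in B^+$, and zero otherwise. The columns in $U\cap Q^-$ form $M$, and the others form $M'$.

*The case $N=2$: property (a).* Suppose that (11) holds in $Q^+$ for both $\mathcal O$ and $U$. Let $W\subset Q$ be a nonempty union of blocks, and let $b$ be the number of blocks in $W^+\setminus W$. Both $|\partial W|$ and $|\partial W^+|$ are at most $4Rb$. Thus
$$|U\cap W^+|-|\mathcal O\cap W|\ge pR^2b/2,\qquad |\mathcal O\cap W^+|-|U\cap W|\ge pR^2b/2. \tag{12}$$
The set $W$ is determined by these $b$ blocks and by which of their sides border it. So at most $(16(l+2)^2)^b$ sets $W$ have a given $b$.

At most $2^{|\mathcal O\cap W|+1}$ subsets of $S\cup\{j\}$ meet exactly the blocks of $W$. For each of them, the corresponding rows sum to zero with probability $2^{-|U\cap W^+|}$. Similarly, for $W\subset Q^-$, at most $2^{|U\cap W|}$ sets of columns meet exactly the blocks of $W$. Each sums to zero on $S$ with probability at most $2^{1-|\mathcal O\cap W^+|}$. By (12), the probability that any such relation occurs is at most
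$$4\sum_{b\ge1}\big(16(l+2)^2\,2^{-pR^2/2}\big)^b=o(1),$$
because $R^2/\log l\to\infty$.

If none occurs, the rows of $(M,M')_{S\cup\{j\}}$ are independent, and so are the columns of $M_S$. Then $m(S)=|S|-|U\cap Q^-|$ and $m(S\cup\{j\})=m(S)+1$. Applying (12) to $W=Q^-$ gives $m(S)\ge2pR^2(l-1)-1\ge L$. By Fubini's theorem, we may fix $U$ and the matrix so that (a) holds.

*The case $N=2$: property (b).* Let $A\subset Q$. Color a block of $Q$ black if at least half of it lies in $A$, and white otherwise. Exchanging the colors and the roles of $A$ and $Q\setminus A$ if necessary, assume that at most half of the blocks are black.

Let $\rho$ be the number of black–white pairs sharing a side. By (9), $\rho\le32e_Q(A)/R$, and at most $2Re_Q(A)$ sites disagree with the color of their block. Moving one bit from one side to the other changes a mutual information by at most $\log2$. Therefore
$$I(Y_A;Y_{Q\setminus A})\le I(Y_{\rm black};Y_{\rm white})+2Re_Q(A).$$

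Each column of blocks contains at most $2\rho$ black blocks. Indeed, if no row is entirely black, then every row containing a black block contains a black–white pair. If some row is entirely black, then at least $l/2$ columns contain such a pair. The same bound holds for rows.

Call a block $B\subset Q^+$ *exposed* if $B^+$ contains a black block, and either $B^+$ contains a white block or $B\not\subset Q^-$. In the first case, $B^+$ contains a black–white pair. In the second, it contains a black block of the two outer layers of $Q$. So there are at most $C\rho$ exposed blocks.

Condition on the coordinates of $(\xi,\zeta)$ in the exposed blocks. The black responses then depend only on coordinates of $\xi$ that no white response uses, so the two colors are conditionally independent. Hence $I(Y_{\rm black};Y_{\rm white})\le C\rho R^2$, and $I(Y_A;Y_{Q\setminus A})\le CRe_Q(A)$.

Now let $A\subset\mathbb Z^2$ be finite. If $|\partial A|\ge R$, use (10) together with $I(Z_A;\theta)\le2\log L\le R^2\le R|\partial A|$. If $|\partial A|<R$, then $I(Z_A;Z_{A^c})\le|A|\log4\le|\partial A|^2\le R|\partial A|$. This proves (b).

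*The case $N\ge3$: construction.* Let $R$ now be a large constant depending on $p$ and $N$. Put
$$\ell_s=2^sR,\qquad b_s=\lceil\ell_s^{N/2+1/4}\rceil,$$
and let $L=\ell_J$ be the first $\ell_s$ that is at least $l$. Divide $Q$ dyadically into cubes of side $\ell_s$, said to be of level $s$. These cubes form a tree, in which the children of a cube of level $0$ are its sites.

A cube $B$ of level $s$ carries a state $x_B\in\mathbb F_2^{b_s}$ and fresh bits $\xi_B\in\mathbb F_2^{f_s}$. The vector of the states of its children is $H_s(x_B,\xi_B)$, where the matrix $H_s$ depends only on $s$. The state of a site $i$ is $Y_i$, the state of $Q$ is $\zeta$, and $\xi$ collects all fresh bits. We choose $f_s$ and $H_s$ by induction.

Regard the responses in $B$ as linear forms in $x_B$ and in the fresh bits of $B$ and its descendants. Let $\mathcal C_B(S)$ be the space of combinations of the forms $Y_i$, $i\in S\cap B$, that involve no fresh bit. Its dimension $m_B(S)$ increases by $0$ or $1$ when a site is added to $S$. Also $m_Q=m$, and $m_{\{i\}}(S)=\mathbf 1_{\{i\in S\}}$.

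Let $u(S)=\sum_{B'}m_{B'}(S)$, the sum being over the children of $B$. The space $\mathcal C_B(S)$ consists of those forms $\lambda H_s$, with $\lambda\in\bigoplus_{B'}\mathcal C_{B'}(S)$, that do not involve $\xi_B$. Suppose that $\lambda\mapsto\lambda H_s$ is injective on this direct sum, and that its projection on the last $f_s$ coordinates is onto. Then $m_B(S)=u(S)-f_s$. For a uniformly random $H_s$, these two conditions hold except with probability
$$2^{u(S)-f_s-b_s}+2^{f_s-u(S)}. \tag{13}$$

Set $f_s=\lfloor\mathbb Eu(\mathcal O)-b_s/2\rfloor$. Call $B$ *regular for* $S$ if
$$m_B(S)=u(S)-f_s\ge0.4\,b_s .$$
For $j$ uniform in $B$, let $\varepsilon_s$ be the probability that regularity fails for at least one of $\mathcal O\setminus\{j\}$ and $\mathcal O\cup\{j\}$. We claim that $H_s$ can be chosen so that

1. $\varepsilon_s\le C_1\ell_s^{-1/2}$, with $C_1$ absolute;
2. the map from $\xi_B$ to the state of each child is onto.

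For large $R$ we have $f_0\ge pR^N/2$. For $s\ge1$, the induction hypothesis gives $\mathbb Em_{B'}(\mathcal O)\ge0.39\,b_{s-1}$, whence
$$f_s\ge0.39\cdot2^Nb_{s-1}-b_s/2-1\ge1.4\,b_{s-1}.$$
In both cases, a random $H_s$ satisfies condition 2 with probability greater than $1/2$.

The Efron–Stein inequality gives $\operatorname{Var}u(\mathcal O)\le\ell_s^N$. By Chebyshev's inequality, $u(S)-f_s\in[0.4\,b_s,0.6\,b_s]$ for both sets $S$, except with probability $O(\ell_s^{-1/2})$. By (13), the mean of $\varepsilon_s$ over $H_s$ is $O(\ell_s^{-1/2})$, with an absolute constant. Markov's inequality now proves the claim.

*The case $N\ge3$: property (a).* Take $R$ so large that $\sum_s\varepsilon_s\le0.01$. With probability at least $0.99$, every cube containing $j$ is regular for both $S$ and $S\cup\{j\}$. Going up the tree, we see that adding $j$ increases $m_B$ by exactly one at each level. Finally, $m(S)\ge0.4\,b_J\ge L$.

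*The case $N\ge3$: property (b).* For $A\subset Q$, color the sites by membership in $A$ and the cubes by majority. Attach each state to the edge between its node and the parent of that node. The joint law of the states is a product of factors, each involving only the edges at one node. So $Y_A$ and $Y_{Q\setminus A}$ are independent given the states on the edges whose ends have different colors.

By (9), at most $2Re_Q(A)$ sites differ in color from their parent. If a cube of level $s$ differs from its parent, then the parent contains at least $\ell_s^N/2$ sites of each of $A$ and $Q\setminus A$. By (9), it contains at least $\ell_s^{N-1}/8$ edges of $\partial A$. Counting the conditioning bits gives
$$I(Y_A;Y_{Q\setminus A})\le\Big(2R+C\sum_sb_s\ell_s^{1-N}\Big)e_Q(A)\le C e_Q(A).$$
The series converges because $N\ge3$.

It remains to bound $I(Z_A;\theta)$ in (10). By the chain rule, $I(Z_A;Z_{A^c})$ is at most the sum of the same quantities over the connected components of $A$. We may therefore assume that $A$ is connected. Its bounding box, enlarged by one site in every direction, has sides at most $|\partial A|+2$.

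Let $s^*$ be the least $s<J$ such that this box lies in one cube of level $s$, with $s^*=J$ if there is none. Then $\mathbb P(s^*>s)\le N(|\partial A|+2)/\ell_s$, so $\mathbb Es^*\le C|\partial A|$. If $s^*<J$, the state of that cube is uniform by condition 2, and $X$ vanishes on $A$. Hence, in all cases, the law of $Z_A$ given $\theta$ depends only on $(s^*,\theta\bmod\ell_{s^*})$. The entropy of this pair is at most $C(1+\mathbb Es^*)$. Thus $I(Z_A;\theta)\le C|\partial A|$, which proves (b). ∎

Together, the three theorems give the exact orders.

**Corollary 3.5.** *Assume A2, and fix $p$ and $\kappa\ge1$. If $N=2$, then*
$$\sup_{\mathcal P_\kappa}\delta_k\asymp\sup_{\mathcal P_\kappa}\mathbb E(Y_k^*-Y_\infty^*)^2\asymp(\log k)^{-3/4},\qquad \mathcal R_n\asymp(\log\log n)^{-3/4},$$
*and the predictor (2) attains the minimax rate. If $N\ge3$, none of these three quantities tends to zero.*

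**Proof.** Only the lower bounds on the two suprema remain to be proved. For large $k$, take $n=\lceil\exp(k^{N+1})\rceil$, so that $k_n=k$. By (1) and Theorem 3.2,
$$\tfrac12\sup_{\mathcal P_\kappa}\delta_k\ge\sup_{\mathcal P_\kappa}\mathbb E(Y_k^*-Y_\infty^*)^2\ge\mathcal R_n-1/n .$$
Since $\log\log n\sim(N+1)\log k$, Theorem 3.3 concludes the proof. ∎
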